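\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{requirement}{Requirement}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OM}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}

\title{A Pathwise Proof of the Mixture Time Bound for\\
Aggregated Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Zhang et al.\ on
Aggregated Gradient Langevin Dynamics (AGLD): for a smooth and strongly convex
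potential, $\tilde\OM(\epsilon^{-2})$ iterations give accuracy $\epsilon$ in
2-Wasserstein distance whenever the stored gradients have bounded age.
The proof rests on one deterministic inequality. Along every path, the distance
from AGLD to the Langevin diffusion is controlled by the initial distance and
the oscillation of the diffusion alone.
No moment of the gradient estimator is computed, and no delayed recursion is solved.
The bound is explicit and also covers strategies that depend on the iterates.
\end{abstract}

\section{Introduction}
We consider the problem of drawing samples from a distribution on $\R^d$ of the form
\begin{equation}
p^*(x)\propto e^{-f(x)},\qquad f=\sum_{i=1}^N f_i,
\end{equation}
such as a Bayesian posterior with one component $f_i$ for each data point.
Langevin Monte Carlo (LMC) evaluates all $N$ component gradients at each step
\citep{roberts1996}. Stochastic Gradient Langevin Dynamics (SGLD) evaluates a
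small batch and pays for this with extra variance \citep{welling2011}.
SAGA-LD and SVRG-LD reduce that variance by storing past gradients \citep{dubey2016}.

\citet{zhang2020} placed the latter methods in a common framework, AGLD, which
also admits cyclic and reshuffled passes over the data. Their main result
(Theorem~1 there) is an $\tilde\OM(\epsilon^{-2})$ mixture time for smooth and
strongly convex $f$. Its proof, the only one we know in this generality, works
with second moments one iteration at a time. This creates two difficulties.
\begin{itemize}
\item First, the gradient estimator is biased and depends on the history of the
run. The proof splits the one-step error into four terms with the help of an
auxiliary random batch. Two terms are handled by lemmas of \citet{dalalyan2017a}.
The other two need a chain of moment estimates for the earlier estimators and
stored gradients.
\item Second, the outcome is a recursion involving the largest error over the
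last $2D$ iterations, where $D$ bounds the age of the stored gradients.
A separate induction is needed to solve it.
\end{itemize}

\noindent{\bf Contributions}
Both difficulties disappear if one compares the algorithm with the diffusion in
continuous time and takes expectations only at the end.
\begin{itemize}
\item We prove a pathwise error bound whose right-hand side does not involve the
gradient estimator (Lemma~\ref{lem:path}). It uses strong convexity, the triangle
inequality and one exchange of integrals, and it treats the discretization error
and the staleness error as a single term.
\item We deduce the theorem of Zhang et al.\ under its original hypotheses, with
explicit constants. The only expectation to be estimated concerns the stationary
diffusion (Lemma~\ref{lem:osc}).
\item As a complement, we show by an example that the stepsize
$\eta=\OM(\epsilon^2)$ cannot be enlarged in order under these hypotheses.
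\end{itemize}

\noindent{\bf Notation.}
We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and
$\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$ for a random vector or scalar $Z$.
The symbol $\OM$ suppresses factors that do not depend on $\epsilon$, and
$\tilde\OM$ also suppresses logarithms.

\section{Preliminaries}
\subsection{Wasserstein Distance and Mixture Time}
For distributions $\rho,\nu$ with finite second moments,
\[
\W_2(\rho,\nu)=\min\{\|X-Y\|_{L^2}: X\sim\rho,\ Y\sim\nu\}.
\]
Let $p^{(k)}$ be the law of the $k$-th iterate of a sampler. Following
\citet{zhang2020}, we call $K$ an \emph{$\epsilon$-mixture time} if
$\W_2(p^{(k)},p^*)\le\epsilon$ for all $k\ge K$.

\subsection{Langevin Dynamics}
Let $B$ be a standard Brownian motion in $\R^d$. The Langevin diffusion solves
\begin{equation}\label{eq:y}
y(t)=y(0)-\int_0^t\nabla f(y(s))\dd s+\sqrt2\,B(t).
\end{equation}
We use two textbook facts from stochastic analysis.
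\begin{itemize}
\item[(F1)] If $f$ is strongly convex and $\nabla f$ is Lipschitz, then
\eqref{eq:y} has a unique continuous solution. If moreover $y(0)\sim p^*$ is
independent of $B$, then $y(t)\sim p^*$ for all $t\ge0$
\citep[see, e.g.,][]{roberts1996}.
\item[(F2)] For $0\le a\le b$, Doob's inequality \citep[Chapter~II]{revuz1999} gives
\[
\E\max_{a\le s\le b}\|B(s)-B(a)\|^2\le4d(b-a).
\]
\end{itemize}

\section{Aggregated Gradient Langevin Dynamics}
We recall the framework of \citet{zhang2020}. Fix a stepsize $\eta>0$ and a batch
size $n$, and let $\xi^{(0)},\xi^{(1)},\dots$ be independent standard Gaussian
vectors. The starting point $x^{(0)}$ may be random; it has finite second moment
and is independent of these vectors. The algorithm stores one \emph{snapshot}
$\alpha_i^{(k)}$ for each component, starting from
$\alpha_i^{(0)}=\nabla f_i(x^{(0)})$. Iteration $k$ has three steps.
\begin{itemize}
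\item[(i)] {\bf Data-Accessing:} pick a list $S_k$ of $n$ indices in $[N]$.
Repeated indices are allowed and are counted with multiplicity.
\item[(ii)] {\bf Sample-Searching:} set
\begin{equation}\label{eq:agld}
\begin{aligned}
g^{(k)}&=\frac Nn\sum_{i\in S_k}\bigl(\nabla f_i(x^{(k)})-\alpha_i^{(k)}\bigr)
+\sum_{i=1}^N\alpha_i^{(k)},\\
x^{(k+1)}&=x^{(k)}-\eta g^{(k)}+\sqrt{2\eta}\,\xi^{(k)}.
\end{aligned}
\end{equation}
\item[(iii)] {\bf Snapshot-Updating:} choose the snapshots $\alpha_i^{(k+1)}$.
\end{itemize}
The strategies in steps (i) and (iii) may be random and may depend on the
iterates. They are subject to one condition.

\begin{requirement}\label{req}
There is a constant integer $D\ge0$ such that, for all $k$ and $i$,
$\alpha_i^{(k)}=\nabla f_i(x^{(j)})$ for some $j$ with $\max\{0,k-D\}\le j\le k$.
\end{requirement}

This is the snapshot requirement of Zhang et al. It holds for any access order if
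all snapshots are refreshed every $D$ iterations, as in their PTU and TMU
strategies. If only the accessed snapshots are refreshed (their PPU strategy), it
holds for cyclic access and random reshuffle with $D$ of order $N/n$.

\section{Theoretical Analysis}
This section states the results. Complete proofs are in the Appendix.

\subsection{Analysis for AGLD with strongly convex $f(x)$}
\begin{assumption}[Smoothness]\label{as:smooth}
Every $f_i$ is twice differentiable and $\nabla f_i$ is $\tilde M$-Lipschitz.
We put $M=N\tilde M$, so that $\nabla f$ is $M$-Lipschitz.
\end{assumption}

\begin{assumption}[Strong Convexity]\label{as:convex}
The function $f$ is $\mu$-strongly convex for some $\mu>0$. Equivalently,
$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in\R^d$.
\end{assumption}

The components $f_i$ need not be convex. Let $\kappa=M/\mu\ge1$ and
$W_0=\W_2(p^{(0)},p^*)$.

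\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}, \ref{as:convex} and Requirement~\ref{req} hold,
and let $(D+1)\eta\le\mu/(9M^2)$. Then, for every $k\ge0$,
\begin{equation}\label{eq:main}
\W_2(p^{(k)},p^*)\le e^{-\mu\eta k/2}\,W_0+36\,\kappa\sqrt{(D+1)\,d\,\eta}.
\end{equation}
In particular, $\W_2(p^{(k)},p^*)\le\epsilon$ for all $k\ge K$ when
\begin{align*}
\eta&=\frac1{D+1}\min\Bigl\{\frac{\mu}{9M^2},\
\frac{\epsilon^2}{(72\kappa)^2d}\Bigr\}=\OM(\epsilon^2),\\
K&=\frac{2}{\mu\eta}\log\Bigl(1+\frac{2W_0}{\epsilon}\Bigr)
=\tilde\OM(\epsilon^{-2}).
\end{align*}
\end{theorem}

\begin{remark}
Zhang et al.\ use smoothness in the form of Assumption~\ref{as:smooth}, but they
state it as a one-sided inequality, equivalent to $\nabla^2f_i\preceq\tilde MI$.
Theorem~\ref{thm:main} covers that reading too. Since $f$ is convex,
\[
\nabla^2f_i=\nabla^2f-\sum_{j\ne i}\nabla^2f_j\succeq-(N-1)\tilde MI,
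\]
so Assumption~\ref{as:smooth} then holds with $N\tilde M$ in place of $\tilde M$.
\end{remark}

\begin{remark}
The shorter proof also improves the dependence on the delay and the batch size.
In the appendix of \citet{zhang2020}, the initial error decays as
$\exp(-\mu\eta\lceil k/(2D)\rceil/4)$ and the constants grow with $N/n$.
In \eqref{eq:main} the exponent has no factor $1/D$, and $N$ and $n$ enter only
through $M$ and $D$.
\end{remark}

\subsection{Tightness of the stepsize}
For exact gradients, a stepsize of order $\epsilon$ is now known to suffice
\citep{pedrotti2026}. Requirement~\ref{req} is too weak to allow this.
The following statement is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:tight}
There is an instance of AGLD with cyclic access and iterate-dependent snapshots,
satisfying Assumptions~\ref{as:smooth}, \ref{as:convex} and
Requirement~\ref{req} with $D=1$, which has a finite $\epsilon$-mixture time only
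if $\eta\le4\pi\epsilon^2$.
\end{proposition}

\section{Related Work}
We review the closest results and indicate where the ingredients of our proof
come from.

\citet{durmus2019} and \citet{dalalyan2017a} analyzed LMC in $\W_2$ by driving it
and a stationary diffusion with the same Brownian motion. \citet{zhang2020} use
this coupling, and so do we. The estimate $\E_{p^*}\|\nabla f\|^2\le Md$, which we
rederive in one line, appears in \citet{dalalyan2017a}, and Lemma~\ref{lem:osc} is
a maximal version of the increment bound used there. Continuous interpolation of
the iterates is also standard \citep{dalalyan2017b,raginsky2017}; Zhang et al.\
combine it with Girsanov's formula in the nonconvex case. \citet{pedrotti2026}
obtained an $\tilde\OM(\epsilon^{-1})$ bound for LMC by means of a Poisson equation.

For inexact gradients, \citet{chatterji2018} analyzed SAGA-LD and SVRG-LD under
random access, assuming a Lipschitz Hessian. \citet{kungurtsev2020} studied
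Langevin steps with a delayed gradient through convex optimization on the space of
measures, assuming a bound on the expected gradient norm along the run.
\citet{shaw2025} treated SGLD with random reshuffling. These results concern
particular schemes and do not contain Theorem~\ref{thm:main}.

In optimization, \citet{gurbuzbalaban2017} bounded the error of an aggregated
gradient by the recent movement of the iterates, a step that Zhang et al.\ and we
also take. \citet{zhu2026} gave a short joint analysis of SAG, SAGA and the
incremental aggregated gradient method from a bound on the delays.
Our way of absorbing a windowed term under exponential weights is a
continuous-time form of the argument of \citet{aytekin2016}; see also
\citet{feyzmahdavian2021} and the small-gain argument of \citet{nedic2017}.
What we add is to apply this device, path by path, to the difference between the
sampler and the diffusion. Neither process has finite variation, but their
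difference does.

\section{Conclusion and Future Work}
We proved the mixture time bound for AGLD with smooth and strongly convex $f$ from
a deterministic comparison and one estimate on the stationary diffusion.
We have not revisited the other theorems of \citet{zhang2020}, which concern random
access with a Lipschitz Hessian and potentials that are not strongly convex.
In view of Proposition~\ref{prop:tight}, it is natural to ask for an equally short
proof of an $\tilde\OM(\epsilon^{-1})$ bound when the strategies are independent
of the noise.

\begin{thebibliography}{99}

\bibitem[Aytekin et al.(2016)]{aytekin2016}
A.~Aytekin, H.~R. Feyzmahdavian, and M.~Johansson.
Analysis and implementation of an asynchronous optimization algorithm for the
parameter server. arXiv:1610.05507, 2016.

\bibitem[Chatterji et al.(2018)]{chatterji2018}
N.~S. Chatterji, N.~Flammarion, Y.-A. Ma, P.~L. Bartlett, and M.~I. Jordan.
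On the theory of variance reduction for stochastic gradient Monte Carlo.
In \emph{ICML}, 2018.

\bibitem[Dalalyan(2017a)]{dalalyan2017a}
A.~S. Dalalyan.
Further and stronger analogy between sampling and optimization: Langevin Monte
Carlo and gradient descent. In \emph{COLT}, pages 678--689, 2017.

\bibitem[Dalalyan(2017b)]{dalalyan2017b}
A.~S. Dalalyan.
Theoretical guarantees for approximate sampling from smooth and log-concave
densities. \emph{J. R. Stat. Soc. Ser. B}, 79(3):651--676, 2017.

\bibitem[Dubey et al.(2016)]{dubey2016}
K.~A. Dubey, S.~J. Reddi, S.~A. Williamson, B.~P\'oczos, A.~J. Smola, and E.~P. Xing.
Variance reduction in stochastic gradient Langevin dynamics.
In \emph{NeurIPS}, pages 1154--1162, 2016.

\bibitem[Durmus and Moulines(2019)]{durmus2019}
A.~Durmus and \'E.~Moulines.
High-dimensional Bayesian inference via the unadjusted Langevin algorithm.
\emph{Bernoulli}, 25(4A):2854--2882, 2019.

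\bibitem[Feyzmahdavian and Johansson(2021)]{feyzmahdavian2021}
H.~R. Feyzmahdavian and M.~Johansson.
Asynchronous iterations in optimization: new sequence results and sharper
algorithmic guarantees. arXiv:2109.04522, 2021.

\bibitem[G\"urb\"uzbalaban et al.(2017)]{gurbuzbalaban2017}
M.~G\"urb\"uzbalaban, A.~Ozdaglar, and P.~A. Parrilo.
On the convergence rate of incremental aggregated gradient algorithms.
\emph{SIAM J. Optim.}, 27(2):1035--1048, 2017.

\bibitem[Kungurtsev et al.(2020)]{kungurtsev2020}
V.~Kungurtsev, B.~Chatterjee, and D.~Alistarh.
Stochastic gradient Langevin with delayed gradients. arXiv:2006.07362, 2020.

\bibitem[Nedi\'c et al.(2017)]{nedic2017}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi.
Achieving geometric convergence for distributed optimization over time-varying
graphs. \emph{SIAM J. Optim.}, 27(4):2597--2633, 2017.

\bibitem[Pedrotti and Whalley(2026)]{pedrotti2026}
F.~Pedrotti and P.~A. Whalley.
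Wasserstein mixing time of the unadjusted Langevin algorithm.
arXiv:2608.02430, 2026.

\bibitem[Raginsky et al.(2017)]{raginsky2017}
M.~Raginsky, A.~Rakhlin, and M.~Telgarsky.
Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic
analysis. In \emph{COLT}, pages 1674--1703, 2017.

\bibitem[Revuz and Yor(1999)]{revuz1999}
D.~Revuz and M.~Yor.
\emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem[Roberts and Tweedie(1996)]{roberts1996}
G.~O. Roberts and R.~L. Tweedie.
Exponential convergence of Langevin distributions and their discrete
approximations. \emph{Bernoulli}, 2(4):341--363, 1996.

\bibitem[Shaw and Whalley(2025)]{shaw2025}
L.~Shaw and P.~A. Whalley.
Random reshuffling for stochastic gradient Langevin dynamics.
arXiv:2501.16055, 2025.

\bibitem[Welling and Teh(2011)]{welling2011}
M.~Welling and Y.~W. Teh.
Bayesian learning via stochastic gradient Langevin dynamics.
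In \emph{ICML}, pages 681--688, 2011.

\bibitem[Zhang et al.(2020)]{zhang2020}
C.~Zhang, J.~Xie, Z.~Shen, P.~Zhao, T.~Zhou, and H.~Qian.
Aggregated gradient Langevin dynamics. In \emph{AAAI}, 2020.
Version with appendix: arXiv:1910.09223.

\bibitem[Zhu et al.(2026)]{zhu2026}
F.~Zhu, R.~W. Heath Jr., and A.~Mitra.
A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms.
arXiv:2602.05304, 2026.

\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Proofs for smooth and strongly convex $f(x)$}
Throughout this subsection the hypotheses of Theorem~\ref{thm:main} are in force.
Put $\tau=(D+1)\eta$, so that
\begin{equation}\label{eq:tau}
\mu\tau\le M\tau\le\frac{\mu}{9M}\le\frac19 .
\end{equation}
Realize the noise as $\xi^{(k)}=(B((k+1)\eta)-B(k\eta))/\sqrt\eta$.
Choose $y(0)\sim p^*$ with $\|x^{(0)}-y(0)\|_{L^2}=W_0$, the pair $(x^{(0)},y(0))$
being independent of $B$, and let $y$ solve \eqref{eq:y}.
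Interpolate the iterates by
\[
x(t)=x^{(0)}-\int_0^t g^{(\lfloor s/\eta\rfloor)}\dd s+\sqrt2\,B(t),
\]
so that $x(k\eta)=x^{(k)}$. Define
\[
\Delta(t)=x(t)-y(t),\qquad
\Phi(t)=g^{(\lfloor t/\eta\rfloor)}-\nabla f(x(t)).
\]
The Brownian motion cancels in $\Delta$. Hence $\Delta$ is continuous and
piecewise $C^1$, and away from the multiples of $\eta$,
\begin{equation}\label{eq:ode}
\dot\Delta=-\bigl(\nabla f(x)-\nabla f(y)\bigr)-\Phi .
\end{equation}
Let $J_t=[\max\{0,t-\tau\},t]$. For a continuous path $z$, write
$\osc_t z=\max_{r,s\in J_t}\|z(r)-z(s)\|$, and set $\omega(t)=\osc_t y$.

\medskip
\noindent{\bf Bound for $\Delta$:} The first lemma involves no probability.

\begin{lemma}\label{lem:path}
Along every path and for every $T\ge0$,
\[
\|\Delta(T)\|\le e^{-\mu T/2}\|\Delta(0)\|
+3M\int_0^Te^{-\mu(T-t)/2}\,\omega(t)\dd t .
\]
\end{lemma}

\begin{proof}
Let $w(t)=e^{-\mu(T-t)/2}$ and $\I(h)=\int_0^Tw(t)\|h(t)\|\dd t$.
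The functions $\Delta$, $\dot\Delta$, $\Phi$ and $\omega$ are bounded on $[0,T]$,
so all integrals below are finite.

By \eqref{eq:ode} and Assumption~\ref{as:convex}, the Lipschitz function
$\|\Delta\|$ satisfies
$\frac{\mathrm d}{\mathrm dt}\|\Delta\|\le-\mu\|\Delta\|+\|\Phi\|$
almost everywhere. (At a zero of $\Delta$ it has a minimum, so its derivative, if
it exists, is $0$.) Since $w'=\mu w/2$, integrating the derivative of
$w\|\Delta\|$ gives
\begin{equation}\label{eq:contract}
\|\Delta(T)\|\le e^{-\mu T/2}\|\Delta(0)\|+\I(\Phi)-\frac\mu2\,\I(\Delta).
\end{equation}

It remains to bound $\I(\Phi)$. With $k=\lfloor t/\eta\rfloor$,
\[
\Phi(t)=\frac Nn\sum_{i\in S_k}\bigl(\nabla f_i(x^{(k)})-\alpha_i^{(k)}\bigr)
+\sum_{i=1}^N\bigl(\alpha_i^{(k)}-\nabla f_i(x(t))\bigr).
\]
By Requirement~\ref{req}, each bracket has the form
$\nabla f_i(x(r))-\nabla f_i(x(s))$ with $r,s\in J_t$, so its norm is at most
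$\tilde M\osc_tx$. The coefficients of the brackets add up to $2N$.
As $x=y+\Delta$, we get
\begin{equation}\label{eq:phi}
\|\Phi(t)\|\le2M\osc_tx\le2M\omega(t)+2M\int_{J_t}\|\dot\Delta(s)\|\dd s .
\end{equation}
Multiply by $w(t)$, integrate over $[0,T]$, and exchange the two integrals.
A given $s$ lies in $J_t$ only if $t\in[s,s+\tau]$, and for such $t$ we have
$w(t)\le e^{\mu\tau/2}w(s)\le\frac32w(s)$. Therefore
\[
\I(\Phi)\le2M\,\I(\omega)+3M\tau\,\I(\dot\Delta)
\le2M\,\I(\omega)+\frac\mu3\,\I(\Delta)+\frac13\,\I(\Phi),
\]
where the second step uses $\|\dot\Delta\|\le M\|\Delta\|+\|\Phi\|$, which follows
from \eqref{eq:ode}, and then \eqref{eq:tau}. Rearranging gives
$\I(\Phi)-\frac\mu2\I(\Delta)\le3M\,\I(\omega)$.
Substituting this into \eqref{eq:contract} proves the lemma.
\end{proof}

\noindent{\bf Bound for $\omega$:} The second lemma does not involve the algorithm.

\begin{lemma}\label{lem:osc}
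For every $t\ge0$, $\|\omega(t)\|_{L^2}\le6\sqrt{d\tau}$.
\end{lemma}

\begin{proof}
Write $J_t=[a,t]$. By \eqref{eq:y},
\[
\omega(t)\le\int_a^t\|\nabla f(y(s))\|\dd s
+2\sqrt2\max_{a\le s\le t}\|B(s)-B(a)\| .
\]
By (F1), $y(s)\sim p^*$. Integration by parts gives
$\E_{p^*}\|\nabla f\|^2=\E_{p^*}\operatorname{tr}\nabla^2f\le Md$;
there is no boundary term because $\nabla f$ grows at most linearly and $e^{-f}$
has Gaussian decay. Minkowski's inequality, (F2) and \eqref{eq:tau} now yield
\[
\|\omega(t)\|_{L^2}\le\tau\sqrt{Md}+4\sqrt{2d\tau}
\le\bigl(\tfrac13+4\sqrt2\bigr)\sqrt{d\tau}\le6\sqrt{d\tau}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $T=k\eta$, so that $x(T)\sim p^{(k)}$ and $y(T)\sim p^*$.
Lemma~\ref{lem:path}, Minkowski's inequality and Lemma~\ref{lem:osc} give
\[
\W_2(p^{(k)},p^*)\le\|\Delta(T)\|_{L^2}
\le e^{-\mu\eta k/2}\,W_0+3M\cdot\frac2\mu\cdot6\sqrt{d\tau},
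\]
which is \eqref{eq:main}. For the stated $\eta$ and every $k\ge K$, each of the
two terms is at most $\epsilon/2$.
\end{proof}

\subsection{Tightness of the stepsize}
\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Take $d=n=1$, $N=2$, $f_1(x)=x^2/2$, $f_2=0$ and $x^{(0)}=0$, and let $S_k$
alternate between $\{1\}$ and $\{2\}$. For $k\ge1$, let $\alpha_1^{(k)}$ be the
smaller of $x^{(k-1)},x^{(k)}$ if $S_k=\{1\}$, and the larger otherwise.
With $\delta_k=x^{(k)}-x^{(k-1)}$, formula \eqref{eq:agld} becomes
\[
g^{(k)}=x^{(k)}+\tfrac12|\delta_k|\pm\tfrac12\delta_k,
\]
with the plus sign when $S_k=\{1\}$. Since $\xi^{(k-1)}$ is symmetric and
independent of $g^{(k-1)}$,
\[
\E|\delta_k|\ge\sqrt{2\eta}\;\E|\xi^{(k-1)}|=2\sqrt{\eta/\pi}.
\]
Suppose that $K$ is an $\epsilon$-mixture time. The target has mean zero, so
$|\E x^{(k)}|\le\epsilon$ for $k\ge K$. Hence, for $k\ge K+1$,
\[
\E x^{(k)}-\E x^{(k+1)}=\eta\,\E g^{(k)}\ge\eta\bigl(\sqrt{\eta/\pi}-2\epsilon\bigr).
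\]
The means stay bounded, so the right-hand side cannot be positive.
Thus $\eta\le4\pi\epsilon^2$.
\end{proof}

\end{document}
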